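\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{hypR}{Hypothesis R}
\def\d{\partial}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cG{\mathcal G}
\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cX{\mathcal X}
\def\E{\mathbb E}\def\Prob{\mathbb P}
\newcommand{\head}[1]{\bigskip\noindent{\it #1}}

\begin{document}

\title{Distributions of Consecutive Spacings of the Riemann Zeroes and Their Ratio:
All-Order Expansion under a Uniform Ratios Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ratio of two consecutive spacings of the Riemann zeroes near height $T$ has been
reported to approach its law for the Gaussian unitary ensemble (GUE) at the rate $L^{-3}$,
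where $L=\log(T/2\pi)$. We assume the Riemann hypothesis and a uniform version of the
ratios conjecture, with up to $\log L$ quotients and with denominators very near the
critical line. Under these assumptions we prove that the joint distribution of any fixed
number of consecutive spacings has a complete asymptotic expansion in $1/L$, each term of
which is a linear differential operator applied to the GUE density. The terms of order
$L^{-2}$ and $L^{-3}$ give the spacing law conjectured by Bogomolny, Bohigas, Leboeuf and
Monastra, but both drop out of the gap ratio, whose rate of convergence is exactly $L^{-4}$.
We obtain its $L^{-4}$ and $L^{-5}$ terms in closed form. The circular unitary ensemble has,
unconditionally, the same leading profile with the opposite sign, so no effective matrix
size reproduces this correction.
\end{abstract}

\head{1. Introduction.}
The ratio $r_n=s_{n+1}/s_n$ of adjacent level spacings, and its variant
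$\tilde r_n=\min(r_n,r_n^{-1})$, are standard tests of random-matrix behavior because they
can be measured without knowing the density of states \cite{OH,ABGR}. Nishigaki \cite{N24}
determined their distribution for the GUE from a Tracy--Widom system and compared it with
the ordinates $\gamma_n$ of the Riemann zeroes. He found that the moments of $\tilde r_n$
lie above the GUE values, by an amount that appears to decay like $L^{-3}$. He left open how
this relates to the finite-size corrections of the circular unitary ensemble (CUE). In a
sequel \cite{N25} he observed numerically that the $N^{-2}$ correction to the gap ratio of
$\mathrm{CUE}_N$ vanishes, and on this basis proposed an expansion for the zeroes that
starts at $L^{-3}$.

Behind this lies Odlyzko's question about the deviation of the spacing distribution of the
zeroes from the GUE \cite{Od}. Bogomolny, Bohigas, Leboeuf and Monastra \cite{BBLM}
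conjectured an answer through order $L^{-3}$, in terms of a CUE of effective size
$N_{\rm eff}\propto L$. They matched pair correlations and postulated that only the
correlation kernel changes; the result fits the data well \cite{FM,BFM}. The ratios
conjecture \cite{CFZ} predicts all correlation functions \cite{CS}, but as combinatorial
sums from which spacings are hard to extract. Bogomolny and Keating \cite{BK} proposed an
average of determinants instead, and checked that it agrees for two and three points.
In this article we derive the spacing distributions to all orders from a uniform form of
the ratios conjecture, and use them to decide the rate, shape and sign of the gap-ratio
correction.

Throughout, $L=\log(T/2\pi)$, $\ell=\log L$, $h=2\pi/L$ and $H=T^{3/4}$. We set
$s_n=(\gamma_{n+1}-\gamma_n)/h$ and write $\Prob_T$ and $\langle\cdot\rangle_T$ for the
proportion and the mean over indices with $\gamma_n\in[T,T+H]$. Let $P_k$ be the joint
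density of $k$ consecutive spacings of the sine process of unit density. We also regard it
as a function of the levels $x_0<\dots<x_k$. Up to a change of unit, $P_2$ is the function
$P_{\rm c}$ computed in Ref.\,\cite{N24}. With $\Phi_0(z)=\log(z\zeta(1+z))$, define the sums
over primes
\begin{align}
\Lambda&=\sum_p\frac{\log^2p}{(p-1)^2}-\Phi_0''(0)\approx1.573,&
Q&=\sum_p\frac{\log^3p}{(p-1)^2}\approx2.316,\nonumber\\
\Theta&=\sum_p\frac{2p(2p+1)\log^4p}{(p-1)^4}-\Phi_0^{(4)}(0)\approx33.9,&
\Theta'&=\sum_p\frac{3p(3p+2)\log^5p}{(p-1)^4}\approx242 .
\end{align}
The Stieltjes constants give $\Phi_0^{(4)}(0)\approx-0.0885$, so $\Theta>0$.

Our assumption, Hypothesis R, is stated in Sect.\,2. It consists of the Riemann hypothesis
(RH) and the ratios formula for at most $\ell$ quotients, with denominators at distance at
least $he^{-\ell^3}$ from the critical line and an error smaller than every power of $1/L$.
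It is unproved, and it asks for more uniformity than the usual statement.

\begin{theorem}\label{T1}
Assume Hypothesis R and fix $k,M\geq1$. Uniformly over convex sets $\cC\subset[0,\infty)^k$,
\begin{equation}\label{expansion}
\Prob_T\bigl((s_n,\dots,s_{n+k-1})\in\cC\bigr)
=\int_\cC\Bigl(P_k+\sum_{2\le m<M}\frac{\cD_mP_k}{L^m}\Bigr)+O(L^{-M}).
\end{equation}
Here $\cD_m$ is a noncommutative polynomial, independent of $k$, in the operators
$\cL_jf=\sum_a\d_{x_a}(x_a^{j+1}f)$, $j\ge0$, and $\cD_mP_k$ depends only on the spacings.
In particular,
\begin{equation}\label{D23}
\cD_2=-\Lambda\,\cL_0(\cL_0-1),\qquad \cD_3=-Q\,\cL_0(\cL_0-1)(\cL_0-2).
\end{equation}
\end{theorem}

The operator $\cL_0$ generates dilations, which leave a ratio of spacings unchanged. To
describe the first terms that survive, put $u=r/(1+r)$ and
\begin{equation}\label{Psi}
w(u)=\int_0^\infty s^3P_2\bigl(s(1-u),su\bigr)\,ds,\qquad
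\Psi(r)=u(1-u)\bigl[3u(1-u)w'(u)+4(1-2u)w(u)\bigr].
\end{equation}
Let $F(r)$ be the distribution function of the gap ratio of the sine process.

\begin{theorem}\label{T2}
We have $\Psi(1/r)=-\Psi(r)$, and $\Psi(r)>0$ for $0<r<1$. Under Hypothesis R, uniformly in $r>0$,
\begin{equation}\label{main}
\Prob_T(r_n\le r)=F(r)-\kappa\,\Psi(r)+O(L^{-6}),\qquad
\kappa=\frac{\pi^2}{3}\Bigl(\frac{\Theta}{L^4}-\frac{\Theta'}{L^5}\Bigr),
\end{equation}
and for every $k>0$,
\begin{equation}\label{moments}
\langle\tilde r_n^k\rangle_T=\E_{\rm GUE}[\tilde r^k]+m_k\kappa+O(L^{-6}),\qquad
m_k=2k\int_0^1r^{k-1}\Psi(r)\,dr>0 .
\end{equation}
\end{theorem}

Thus Hypothesis R implies the approach from above seen in Ref.\,\cite{N24}, and it rules out
the cubic rate of Refs.\,\cite{N24,N25}. The same proof gives the comparison with the CUE.

\begin{theorem}\label{T3}
Unconditionally, the eigenphases of $\mathrm{CUE}_N$ satisfy an expansion of the form
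\eqref{expansion} with $L=N$, with only even $m$, and with $\cD_2=-\frac1{12}\cL_0(\cL_0-1)$.
They satisfy \eqref{main} and \eqref{moments} with $\kappa=-\pi^2/(360N^4)$.
\end{theorem}

A second derivative with respect to scale, as in $\cD_2$, was found by Kravtsov and Mirlin
\cite{KM} for the pair correlation of disordered metals. Forrester and Shen \cite{FS} proved
it for the spacing distribution of the CUE. Alexander and Bornemann \cite{AB} wrote the first
three corrections to the CUE gap probability as differential operators applied to the limit.

The article is arranged as follows. In Sect.\,2 we show that the correlation functions
predicted by the ratios conjecture come from determinants of a deformed sine kernel, for any
number of points. In Sect.\,3 we convert the deformation into the operators $\cL_j$ and
evaluate its effect on the gap ratio. Neither section uses Hypothesis R in its proofs. In
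Sect.\,4 we pass to the zeroes, prove the theorems, and compare them with earlier
predictions and data.

\head{2. Ratios conjecture and the deformed sine kernel.}
For real $t$ let $Z_\pm(x)=e^{\pm i\pi x}\zeta(\frac12\pm i(t+hx))$. Take $x,y\in\mathbb C^n$
and sign vectors $\epsilon,\sigma\in\{\pm1\}^n$ with equal sums. We introduce
\begin{gather}
q_k=\sum_j(\epsilon_jx_j^k-\sigma_jy_j^k),\qquad d_k=\sum_j(x_j^k-y_j^k),\qquad
\nu_\pm=\sum_{\epsilon_j=\pm}\delta_{\pm ihx_j}-\sum_{\sigma_j=\pm}\delta_{\pm ihy_j},\nonumber\\
W_{\epsilon\sigma}=
\frac{\prod_{\epsilon_j=+,\,\sigma_k=-}(x_j-y_k)\ \prod_{\sigma_j=+,\,\epsilon_k=-}(y_j-x_k)}
{\prod_{\epsilon_j=+,\,\epsilon_k=-}(x_j-x_k)\ \prod_{\sigma_j=+,\,\sigma_k=-}(y_j-y_k)} .
\end{gather}
The signed measures $\nu_\pm$ have mass zero and $k$th moments $(\pm ih)^k(d_k\pm q_k)/2$.
With $\hat\nu_\pm(m)=\int m^{-\alpha}d\nu_\pm(\alpha)$, set
\begin{gather}
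Y_p=\sum_{k\ge1}\frac{\hat\nu_+(p^k)e^{-ik\theta}+\hat\nu_-(p^k)e^{ik\theta}}{kp^{k/2}},\qquad
E_p=\exp\Bigl(-\sum_{k\ge1}\frac{\hat\nu_+(p^k)\hat\nu_-(p^k)}{kp^k}\Bigr)
\int_0^{2\pi}e^{Y_p}\frac{d\theta}{2\pi},\nonumber\\
G_{\epsilon\sigma}=\exp\Bigl(\iint\Phi_0(\alpha+\beta)\,d\nu_+(\alpha)\,d\nu_-(\beta)\Bigr)\prod_pE_p,
\qquad
\Pi_\sigma(x,y)=\sum_\epsilon W_{\epsilon\sigma}G_{\epsilon\sigma}e^{i\pi q_1}.\label{Pi}
\end{gather}
The apparent poles of $\Pi_\sigma$ at $x_j=x_k$ cancel between terms that differ by the
exchange of $\epsilon_j$ and $\epsilon_k$.

\begin{hypR}
RH holds, and for every fixed $B$,
\begin{equation}\label{R}
\frac1H\int_T^{T+H}\prod_{j=1}^n\frac{Z_{\sigma_j}(x_j)}{Z_{\sigma_j}(y_j)}\,dt
=\Pi_\sigma(x,y)+O_B(L^{-B}),
\end{equation}
uniformly for $n\le\ell$, all $\sigma$, $|x_j|,|y_j|\le\ell$ and
$-\sigma_j\operatorname{Im}y_j\ge e^{-\ell^3}$.
\end{hypR}

The main term is that of Conrey, Farmer and Zirnbauer \cite[Conjecture 5.1]{CFZ}, with
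$\log(t/2\pi)$ frozen at $L$. Their shifts are $i\sigma_jhx_j$ and $i\sigma_jhy_j$, and the
swapped shifts are those with $\epsilon_j\ne\sigma_j$. The product of $W_{\epsilon\sigma}$
and the first factor of $G_{\epsilon\sigma}$ is their quotient of values of $\zeta$ near $1$,
and $\prod_pE_p$ is their arithmetic factor. The conjectured error would be
$O(T^{-1/4+o(1)})$ here, far smaller than we need. On the other hand, the conjecture is
usually stated for fixed $n$ and for denominators at distance $\gg1/L$ from the line. For a
proved case with two quotients and much larger shifts, see Ref.\,\cite{Ye}.

In the rest of this section $h$ is a free complex parameter and $1/L$ stands for $h/2\pi$.

\begin{lemma}\label{LG}
There is an absolute $c>0$ such that, if $|x_j|,|y_j|\le X$ and $\varrho:=nX|h|\le c$, then
$G_{\epsilon\sigma}$ is holomorphic in $(x,y,h)$ and equals $1+O(\varrho^2)$. Moreover
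$G_{\epsilon\sigma}=\sum_mL^{-m}g_m(q,d)$, where the polynomials $g_m$ do not depend on
$n,\epsilon,\sigma$, and $g_m$ has weight $m$ when $q_k$ and $d_k$ have weight $k$.
\end{lemma}

\begin{proof}
The double integral in \eqref{Pi} is a sum of at most $n^2$ second differences of $\Phi_0$,
so it is $O(\varrho^2)$. Since $|\hat\nu_\pm(m)|\le2\varrho\,m^c\log m$, we have
$Y_p=O(\varrho\,p^{c-1/2}\log p)$. The $\theta$-mean of $Y_p$ is zero, and that of $Y_p^2/2$
is $\sum_k\hat\nu_+(p^k)\hat\nu_-(p^k)/(k^2p^k)$. Hence the terms with $k=1$ cancel in
$\log E_p$, and $\log E_p=O(\varrho^2p^{-5/4})$ for small $c$. Each Taylor coefficient in $h$
of the double integral or of $\log E_p$ is a universal polynomial in the numbers
$d_k\pm q_k$, of the stated weight. For $\log E_p$ its coefficients are $O_m(p^{-5/4})$, by the
same cancellation. Sum over $p$ and exponentiate.
\end{proof}

Following Conrey and Snaith \cite{CS}, we obtain correlation functions from logarithmic
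derivatives. Define
\begin{equation}\label{Rn}
D_\sigma(y)=\d_{x_1}\cdots\d_{x_n}\Pi_\sigma\big|_{x=y},\qquad
R_n(y)=\frac1{(2\pi i)^n}\sum_\sigma\sigma_1\cdots\sigma_nD_\sigma(y)
=\sum_{m\ge0}\frac{R_n^{(m)}(y)}{L^m},
\end{equation}
the latter for distinct $y_j$. A common translation of $x$ and $y$ only shifts $\theta$ in
$E_p$, so $R_n$ is translation invariant. For $n=1$ we have $G=1$ and $R_1=1$.

For a polynomial $\phi(x)=\sum_{k\ge1}\tau_kx^k$ write $\d_k=\d/\d\tau_k$ and
\begin{equation}
K_\phi(x,y)=\frac{\sin\pi(\phi(x)-\phi(y))}{\pi(x-y)},\qquad
\Delta_\phi(y)=\det[K_\phi(y_j,y_k)]_{j,k=1}^n .
\end{equation}
Let $\cG_m$ be the operator obtained from $g_m$ by setting $q_k=\d_k/(i\pi)$ and $d_k=0$.

\begin{proposition}\label{Pdet}
For all $n$ and $m$, $R_n^{(m)}=\cG_m\Delta_\phi\big|_{\phi(x)=x}$. In particular $R_n^{(m)}$
is entire.
\end{proposition}

\begin{proof}
We use Cauchy's determinant, as is done for ratios of characteristic polynomials \cite{BOS}.
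Let $A_{jk}=(x_j-y_j)/(x_j-y_k)$. Cauchy's formula, applied to the whole matrix and to its
two blocks of equal signs, gives
\begin{equation}\label{Cauchy}
W_{\epsilon\sigma}=\det[A_{jk}\mathbf 1_{\epsilon_j=\sigma_k}]\big/\det A .
\end{equation}
Laplace expansion along the columns with $\sigma_k=+$ then yields
\[
\sum_\epsilon W_{\epsilon\sigma}e^{i\pi\sum_k\tau_kq_k}
=\det\bigl[A_{jk}e^{i\pi\sigma_k(\phi(x_j)-\phi(y_k))}\bigr]\big/\det A .
\]
Each $\sigma_k$ now occurs in one column only. By multilinearity,
\begin{equation}\label{J}
J_\phi:=\frac1{(2\pi i)^n}\sum_{\sigma,\epsilon}\sigma_1\cdots\sigma_n
W_{\epsilon\sigma}e^{i\pi\sum_k\tau_kq_k}
=\prod_j(x_j-y_j)\cdot\frac{\det[K_\phi(x_j,y_k)]}{\det A}.
\end{equation}
The $d_k$ do not depend on the signs, and multiplying the summand by $q_k$ amounts to
applying $\d_k/(i\pi)$. Thus $R_n^{(m)}$ is
$\d_{x_1}\cdots\d_{x_n}\,g_m(\d/i\pi,d)J_\phi$ at $x=y$ and $\phi(x)=x$. All $n$ derivatives must
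fall on $\prod_j(x_j-y_j)$. At $x=y$ we have $d_k=0$ and $\det A=1$.
\end{proof}

After this substitution, $e^{Y_p}$ is the operator that adds
$-\frac1\pi\sum_k k^{-1}p^{-k/2}\sin k(\theta+hx\log p)$ to $\phi$, order by order in $h$.
This is the contribution of $p$ to the counting function of the zeroes. Proposition
\ref{Pdet} is therefore a precise form, for all $n$, of the prescription of Ref.\,\cite{BK}.

\begin{lemma}\label{Llow}
Let $\cK=3\d_2^2-4\d_1\d_3$. Then $\cG_0=1$, $\cG_1=0$ and, for some constants $c_4,c_5$,
\[
\cG_2=-\Lambda\d_1^2,\quad \cG_3=-Q\d_1^3,\quad
\cG_4=c_4\d_1^4-\frac{\pi^2\Theta}3\cK,\quad
\cG_5=c_5\d_1^5-\frac{\pi^2\Theta'}9\d_1\cK .
\]
\end{lemma}

\begin{proof}
Expand each $\log E_p$ in cumulants of $Y_p$. The part of $\log G$ that is quadratic in
$\nu_\pm$ is $\iint\Phi(\alpha+\beta)d\nu_+d\nu_-$, where
\[
\Phi(z)=\Phi_0(z)-\sum_p\sum_{k\ge2}\frac{k-1}{k^2}p^{-k(1+z)},\qquad
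\Phi''(0)=-\Lambda,\quad\Phi^{(4)}(0)=-\Theta .
\]
Under our substitution, $\iint(\alpha+\beta)^md\nu_+d\nu_-$ becomes
$\frac{(ih)^m}{4\pi^2}\sum_{j=1}^{m-1}(-1)^j\binom mj\d_j\d_{m-j}$, which vanishes for odd $m$.
The quadratic part is therefore
\begin{equation}\label{quad}
\Phi''(0)\frac{\d_1^2}{L^2}+\frac{\pi^2}3\Phi^{(4)}(0)\frac{\cK}{L^4}+O(L^{-6}).
\end{equation}
For the higher cumulants, put $\lambda=\log p$. Then
\[
Y_p=-\frac\lambda L\sum_{k\ne0}p^{-|k|/2}e^{-ik\theta}\,\Xi_k,\qquad
\Xi_k=\d_1-\frac{ihk\lambda}2\d_2-\frac{(hk\lambda)^2}6\d_3+\cdots .
\]
Only tuples with $k_1+\dots+k_j=0$ contribute to the $j$th cumulant, and for these
\[
\Xi_{k_1}\cdots\Xi_{k_j}=\d_1^j+\frac{h^2\lambda^2}{24}\Bigl(\sum_ak_a^2\Bigr)\d_1^{j-2}\cK+O(h^3).
\]
So cumulants with $j\ge4$ give only powers of $\d_1$ below order $L^{-6}$. For $j=3$ the
tuples are $\pm(a,b,-a-b)$ with $a,b\ge1$, with three positions for the last entry. Since
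\[
\sum_{a,b\ge1}p^{-a-b}=\frac1{(p-1)^2},\qquad
\sum_{a,b\ge1}\frac{a^2+b^2+(a+b)^2}{p^{a+b}}=\frac{2p(3p+2)}{(p-1)^4},
\]
the third cumulants contribute $-QL^{-3}\d_1^3-\frac{\pi^2}9\Theta'L^{-5}\d_1\cK+O(L^{-6})$.
Exponentiation gives the claim.
\end{proof}

\head{3. Virasoro constraints and J\'anossy densities.}
We now trade derivatives in $\tau_k$ for derivatives in the positions of the levels.
Constraints of this type for random-matrix gap probabilities are due to Adler, Shiota and
van Moerbeke \cite{ASvM}. We prove the version that we need.

\begin{lemma}\label{LV}
For all $n\geq1$ and $m\ge0$,
\begin{equation}\label{Vir}
\cL_m\Delta_\phi=V_m\Delta_\phi,\qquad
V_m=\sum_{k\ge1}k\tau_k\d_{k+m}-\frac1{4\pi^2}\sum_{j=1}^{m-1}\d_j\d_{m-j}.
\end{equation}
Consequently $R_n^{(m)}=\cD_mR_n^{(0)}$, where $\cD_m$ is a polynomial in
$\cL_0,\dots,\cL_{m-1}$ of degree at most $m$, independent of $n$. One may take $\cD_1=0$ and
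$\cD_2,\cD_3$ as in \eqref{D23}.
\end{lemma}

\begin{proof}
Call the $2n$ variables $z_a$. Give $x_j$ the charges $(e_a,f_a)=(\epsilon_j,1)$ and $y_j$
the charges $(-\sigma_j,-1)$. Then
$W_{\epsilon\sigma}=\pm\prod_{a<b}(z_a-z_b)^{(e_ae_b-f_af_b)/2}$. Since $e_a^2=f_a^2$ and
$q_0=d_0=0$,
\[
\sum_az_a^{m+1}\d_{z_a}\log W_{\epsilon\sigma}=\frac14\sum_{j=1}^{m-1}(q_jq_{m-j}-d_jd_{m-j}).
\]
The same vector field sends $q_k$ to $kq_{k+m}$. It therefore acts on $J_\phi$ as
$V_m-\frac14\sum_jd_jd_{m-j}$. Insert the right side of \eqref{J}, divide by
$\prod_j(x_j-y_j)$ and let $x\to y$. This gives \eqref{Vir}.

The $\cL$'s commute with the $V$'s, so
$\cL_{m_1}\cdots\cL_{m_j}\Delta_\phi=V_{m_j}\cdots V_{m_1}\Delta_\phi$. Give $\d_k$ weight $k$
and $\tau_k-\delta_{k1}$ weight $-k$. Then $V_m$ is $\d_{m+1}$ plus terms of weight $m$. At
$\phi(x)=x$, the product of $V$'s thus reduces to $\d_{m_1+1}\cdots\d_{m_j+1}$ plus a
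constant-coefficient operator of lower weight. Induction on the weight expresses every
monomial in the $\d_k$, and hence $\cG_m$, through the $\cL$'s. Finally $V_0=\tau\d_\tau$ on
$\phi(x)=\tau x$, which gives \eqref{D23}.
\end{proof}

On $\phi(x)=\tau x$ we have $V_1^2=\tau^2\d_2^2+2\tau\d_3$ and $V_2=\tau\d_3-\d_\tau^2/4\pi^2$.
Solving for $\d_3$ and $\d_2^2$, we find
\begin{equation}\label{Kform}
\cK\Delta_\phi\big|_{\phi=\tau x}
=\tau^{-2}\Bigl[3\cL_1^2-(2+4\tau\d_\tau)\Bigl(\cL_2+\frac{\d_\tau^2}{4\pi^2}\Bigr)\Bigr]
\,\tau^nR_n^{(0)}(\tau y).
\end{equation}

For a sequence $f=(f_n)$ of symmetric functions, let
\begin{equation}\label{Jan}
(\cJ f)(x_0,\dots,x_k)=\sum_{j\ge0}\frac{(-1)^j}{j!}\int_{[x_0,x_k]^j}f_{k+1+j}(x_0,\dots,x_k,z)\,dz .
\end{equation}
This map sends correlation functions to the J\'anossy density of $k+1$ consecutive levels,
so $P_k=\cJ R^{(0)}$.

\begin{lemma}\label{Ltail}
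{\rm(a)} For each $m$ there is $C_m$ such that $|R_n^{(m)}|\le e^{-n^2/2}$ on $[-S,S]^n$
whenever $S\ge1$ and $n\ge C_mS$.

{\rm(b)} $P_k$ is real analytic. On $[0,\infty)^k$ it and each of its derivatives are
$O(e^{-c|s|^2})$, with $c>0$ depending on the derivative.

{\rm(c)} $\cJ R^{(m)}=\cD_mP_k$, and $\int_{[0,\infty)^k}\cD_mP_k=0$ for $m\ge1$.
\end{lemma}

\begin{proof}
(a) Let $y\in\mathbb C^n$ with $|y_j|\le2S$. The determinant $R_n^{(0)}$ is divisible by the
squared Vandermonde determinant, so $z\mapsto R_n^{(0)}(zy)$ vanishes to order $n(n-1)$ at $0$.
Schwarz's lemma on $|z|\le e$ gives $|R_n^{(0)}(y)|\le n!\,e^{4\pi enS-n(n-1)}$. By Cauchy's
estimates, applying $\cD_m$ costs only a fixed power of $nS$.

(b) The sine kernel equals $\int_{-1/2}^{1/2}e^{2\pi i\xi(x-y)}d\xi$, so the Gram--Hadamard
inequality gives $|R_n^{(0)}|\le e^{2\pi n}$ when all $|\operatorname{Im}y_j|\le1$. Hence
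\eqref{Jan} converges in a complex tube, and every derivative of $P_k$ is $O(e^{C|s|})$. A single
spacing has a Gaussian tail \cite{Mehta}, so the integral of $P_k\geq0$ over $s+[0,1]^k$ is
$O(e^{-c|s|^2})$. Now use, on that cube, the interpolation inequality
$\|\d^\alpha f\|_\infty\le C\|f\|_{L^1}^\beta\|f\|_{C^{|\alpha|+1}}^{1-\beta}$ with
$\beta=1/(|\alpha|+k+1)$.

(c) We have $\cJ\cL_j=\cL_j\cJ$, because integrating the total derivatives in $z$ produces
exactly the terms that come from differentiating the limits $x_0,x_k$. The bounds in (b) justify
this term by term. Next, the vector field $\sum_ax_a^{j+1}\d_{x_a}$ is tangent to the walls of the
region $x_0<\dots<x_k$. Integration over $x_1,\dots,x_k$ therefore turns $\cL_j$ into the same
operator in the single variable $x_0$. Thus $\int\cD_mP_k=\cD_m1=R_1^{(m)}=0$.
\end{proof}

\begin{proposition}\label{Pratio}
The integral of $(\cD_mP_2)(a,b)$ over $\{0\le b\le ra\}$ vanishes for $m=1,2,3$. It equals
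$-\frac{\pi^2}3\Theta\Psi(r)$ for $m=4$ and $\frac{\pi^2}3\Theta'\Psi(r)$ for $m=5$.
Moreover $\Psi(1/r)=-\Psi(r)$, and $\Psi>0$ on $(0,1)$.
\end{proposition}

\begin{proof}
Place the three levels at $(-a,0,b)$. For $j\ge1$, $\cL_j$ restricts to this slice, where its
adjoint is $-\cB_j$ with $\cB_j=x_0^{j+1}\d_{x_0}+x_2^{j+1}\d_{x_2}$. Let $f$ be a smooth function
of $u=b/(a+b)$ with compact support in $(0,1)$, and write $[g]=\iint gP_2\,da\,db$.

For $\phi=\tau x$, the map $\cJ$ sends $\Delta_\phi$ to $\tau^3P_2(\tau a,\tau b)$. Its integral
against $f$ is $\tau[f]$, which is annihilated by $\d_\tau^m$ for $m\ge2$. So none of the pure powers
of $\d_1$ in $\cG_2,\dots,\cG_5$ contributes. The functions $\cB_1^2f$ and $\cB_2f$ are homogeneous
of degree two, so their integrals scale as $\tau^{-1}$. By \eqref{Kform},
\begin{equation}\label{fK}
\iint f\,\cJ(\cK\Delta_\phi)\big|_{\phi=\tau x}\,da\,db=\tau^{-3}\bigl[(3\cB_1^2-2\cB_2)f\bigr].
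\end{equation}
We have $\cB_1\log(b/a)=a+b$ and $\cB_1(a+b)=\cB_2\log(b/a)=b^2-a^2$. With
$\vartheta=r\d_r=u(1-u)\d_u$, the bracket in \eqref{fK} is therefore
\[
\int_0^1\bigl(3\vartheta^2f+(2u-1)\vartheta f\bigr)w\,du=-\int_0^1\Psi\,\d_uf\,du=\int f\,d\Psi .
\]
The operator $\d_1\cK$ gives $-3$ times this, by differentiating \eqref{fK} at $\tau=1$. Since
$\Psi(0)=0$, Lemma \ref{Llow} yields the stated integrals.

For the sign we use log-concavity; see Ref.\,\cite{Jo} for other uses of it for eigenvalue gaps.
On their simplex, the $N$ spacings of $\mathrm{CUE}_N$ have density proportional to
$\prod_{j<k}\sin^2(\pi(s_j+\dots+s_{k-1})/N)$, which is log-concave. Marginals of log-concave
densities are log-concave \cite{Pr}. The marginal of $(s_1,s_2)$ tends pointwise to $P_2$, by
\eqref{Jan} and convergence of the kernels. Hence $P_2$ is log-concave, and it is symmetric by
reflection. The set where it is positive is convex, and dense by analyticity, so it contains the
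open quadrant. It follows that $w(u)=w(1-u)>0$ on $(0,1)$, and that $w'\ge0$ on $(0,\frac12)$.
Both claims about $\Psi$ now follow from \eqref{Psi}.
\end{proof}

\head{4. Zeroes of the Riemann $\zeta$ function.}
A spacing distribution involves correlation functions of every order, so we need estimates that
are uniform in $n$.

\begin{proof}[Proof of Theorem \ref{T1}]
Call a quantity \emph{negligible} if it is $O_B(L^{-B})$ for every $B$. We take
\[
S=\ell^{2/3},\qquad n\le2\ell^{3/4},\qquad\delta=e^{-\ell^2},\qquad\eta=e^{-\ell^3}.
\]
For any constant $C$ we then have $(CnS)^{Cn}=L^{o(1)}$, while $(CL)^n\delta$ and
$\eta(CnL/\delta)^{n+1}$ are negligible. Let $t$ be uniform in $[T,T+H]$, and let $\cX$ be the
multiset of all $(\gamma-t)/h$. We use two consequences of the Riemann--von Mangoldt formula
\cite{Ti}. A unit interval at height $\gamma$ contains $O(\log(|\gamma|+2))$ ordinates, and
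$[T,T+H]$ contains $(H/h)(1+O(T^{-1/4}))$ of them. In particular $\cX$ has $O(L)$ points in
$[-2S,2S]$.

\smallskip\noindent\emph{Step 1: smoothed correlations.}
For $\omega\in\{\eta,\delta\}$ put $\varpi_\omega(v)=\omega/(\pi(v^2+\omega^2))$ and
$\rho_\omega(v)=\sum_{x\in\cX}\varpi_\omega(v-x)$. On RH, the Hadamard product and Stirling's formula
give, for $|v|\le S+1$,
\[
\frac1{2\pi i}\Bigl(\frac{Z_+'}{Z_+}(v-i\omega)-\frac{Z_-'}{Z_-}(v+i\omega)\Bigr)
=\rho_\omega(v)+O(T^{-1/4}),
\]
and $\rho_\omega(v)=O(L/\omega)$. Differentiate \eqref{R} by Cauchy's formula on the circles
$|x_j-y_j|=1$. For $v\in[-S-1,S+1]^n$ we obtain
\begin{equation}\label{smooth}
\E\prod_j\rho_\omega(v_j)=\frac1{(2\pi i)^n}\sum_\sigma\sigma_1\cdots\sigma_n
D_\sigma(v-i\omega\sigma)+\text{negligible}.
\end{equation}

\smallskip\noindent\emph{Step 2: bounds for the main term.}
Call $y$ \emph{$a$-separated} if $|y_j-y_k|\ge a$ for $j\ne k$. Suppose this holds with $a\le1$,
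and that $|y_j|\le S+2$, $|\operatorname{Im}y_j|\le1$ and $|x_j-y_j|\le a/4n$. Then $A$ has unit
diagonal and off-diagonal entries of size at most $1/3n$. So $|\det A|\ge(2/3)^n$, and the
permanent of $(|A_{jk}|)$ is at most $(4/3)^n$. By \eqref{Cauchy},
$\sum_\epsilon|W_{\epsilon\sigma}|\le2^n$. Lemma \ref{LG} and Cauchy's estimates give
\begin{equation}\label{Dbound}
|D_\sigma(y)|\le(Cn/a)^n,
\end{equation}
and this remains true if $h$ is replaced by any complex number of modulus at most $c/(2nS)$.

Apply Cauchy's estimate to $z\mapsto D_\sigma(v+z\sigma)$ on $|z|\le\delta/4$. With \eqref{smooth},
it shows that
\begin{equation}\label{sep}
\E\prod_j\rho_\eta(v_j)=R_n(v)+\text{negligible}\qquad\text{for $\delta$-separated }v .
\end{equation}
For arbitrary $v\in[-S-1,S+1]^n$, choose $b\in(0,1/n]$ at distance at least $n^{-3}$ from all the
numbers $|v_j-v_k|/|j-k|$. This is possible because the excluded set has length less than $1/n$.
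On $|z|=b$ the point $(v_j+jz)_j$ is $n^{-3}$-separated. As $R_n^{(m)}$ is entire, \eqref{Dbound}
and the maximum principle in $z$ give $|R_n^{(m)}(v)|\le(Cn^4)^n(CnS)^m$, with $C$ absolute.
Hence the series \eqref{Rn} converges on the whole cube, and there
\begin{equation}\label{trunc}
|R_n|\le L^{o(1)},\qquad R_n=\sum_{m<M}L^{-m}R_n^{(m)}+O(L^{-M+o(1)}).
\end{equation}

\smallskip\noindent\emph{Step 3: close pairs.}
Use \eqref{smooth} with $n=2$, $v=0$ and $\omega=\delta$. Equal signs give $D_\sigma=O(1)$. For
opposite signs,
\[
W_{-\sigma,\sigma}=1-W_{\sigma\sigma}=\frac{(x_1-y_1)(x_2-y_2)}{(x_1-x_2)(y_1-y_2)} .
\]
At $x=y=-i\delta\sigma$ we have $G_{\sigma\sigma}=1$ and $G_{-\sigma,\sigma}=1+O(\delta^2)$. Thus
$D_\sigma=(1-e^{-4\pi\delta})/4\delta^2+O(1)$, and
\[
\E\,\rho_\delta(0)^2=\frac1{2\pi\delta}+O(1).
\]
Since $\int\varpi_\delta^2=1/(2\pi\delta)$, the terms that use the same zero twice already
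contribute $1/(2\pi\delta)-O(1)$. Every pair of ordinates in $[T+1,T+H-1]$ at distance less than
$2\delta h$, including pairs from a multiple zero, contributes a further $\gg h/(H\delta)$. So
$[T-1,T+H+1]$ contains $O(\delta H/h+L^2)$ such pairs. The event that $\cX\cap[-S,S]$ fails to be
$2\delta$-separated therefore has probability $O(S\delta)$. Its contribution to any count of
$n$-tuples in $[-S,S]$ is negligible.

\smallskip\noindent\emph{Step 4: removal of the smoothing.}
Let $\mu_n(\Gamma)$ be the expected number of ordered $n$-tuples of distinct members of $\cX$ that
lie in $\Gamma$. We claim that, uniformly over convex $\Gamma\subset[-S,S]^n$,
\begin{equation}\label{sharp}
\mu_n(\Gamma)=\int_\Gamma R_n+\text{negligible}.
\end{equation}
Let $U^+$ and $U^-$ denote the enlargement and the erosion of a set $U$ by the cube
$[-\delta/3,\delta/3]^n$. Let $\Omega_a$ be the set of $a$-separated points, and let
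$U\subset\Omega_\delta\cap[-S-1,S+1]^n$.

The integral of $\rho_\eta$ over $[-S-1,S+1]$ is $O(L)$. Cutting $\varpi_\eta$ off at distance
$\delta/3$ changes it by $O(L\eta/\delta)$, and so changes $\int_U\prod_j\rho_\eta(v_j)\,dv$
negligibly. After the cut, different $v_j$ see different members of $\cX$, and the kernel has mass
$1-O(\eta/\delta)$. By \eqref{sep}, up to negligible errors,
\[
\mu_n(U^-)\le\int_UR_n\le\mu_n(U^+).
\]
Take $U=(\Gamma\cap\Omega_{2\delta})^+$ and use Step 3 to bound $\mu_n(\Gamma)$ from above. Take
$U=\Gamma^-\cap\Omega_\delta$ to bound it from below. Both sets lie between
$\Gamma^-\cap\Omega_{2\delta}$ and $\Gamma^+$. Enlarging or eroding a convex set by $\delta/3$ in one
coordinate changes its volume by at most $\delta$ times the volume of its projection. Hence both
sets differ from $\Gamma$ by volume at most $n^2(CS)^n\delta$. With \eqref{trunc}, this proves
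\eqref{sharp}.

\smallskip\noindent\emph{Step 5: inclusion--exclusion.}
First let $\cC$ lie in $\Sigma=\{s\in[0,\infty)^k:\sum_as_a\le S-1\}$. Up to $O(T^{-1/4})$,
$\Prob_T(\cC)$ is the expected number of $x_0\in\cX\cap[0,1]$ whose next $k$ spacings lie in $\cC$.
Consider the convex sets
\[
\Gamma_j=\bigl\{(x_0,\dots,x_k,z):\ x_0\in[0,1],\ (x_a-x_{a-1})_{a=1}^k\in\cC,\ z\in[x_0,x_k]^j\bigr\}.
\]
Outside the event of Step 3, the points $x_0,\dots,x_k$ are consecutive exactly when $[x_0,x_k]$
contains no other point. With $j_0=\lfloor\ell^{3/4}\rfloor$, Bonferroni's inequalities give
\[
\Bigl|\Prob_T(\cC)-\sum_{j<j_0}\frac{(-1)^j}{j!}\mu_{k+1+j}(\Gamma_j)\Bigr|
\le\frac{\mu_{k+1+j_0}(\Gamma_{j_0})}{j_0!}+\text{negligible}.
\]
Insert \eqref{sharp} and \eqref{trunc}. Since $j_0/S\to\infty$ and $j_0^2/\ell\to\infty$, Lemma
\ref{Ltail}(a) shows that, for each $m<M$, the terms with $j\ge j_0$ are negligible in total. This
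bounds the right side and lets us complete the series \eqref{Jan}. By Lemma \ref{Ltail}(c), we
obtain \eqref{expansion} for $\cC\subset\Sigma$, with error $O(L^{-M+o(1)})$.

By Lemma \ref{Ltail}(b) and $S^2/\ell\to\infty$, the integral of each $|\cD_mP_k|$ outside $\Sigma$
is negligible. Taking $\cC=\Sigma$ and using the total masses from Lemma \ref{Ltail}(c), we get
$1-\Prob_T(\Sigma)=O(L^{-M+o(1)})$. The restriction to $\Sigma$ can therefore be dropped. Finally,
apply the result with $M+1$ in place of $M$ to remove the $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1}, vanishing spacings have negligible proportion, so $r_n$ may be defined
arbitrarily for them. Apply Theorem \ref{T1} with $k=2$ and $M=6$ to the cones $\{b\le ra\}$ and
$\{b<ra\}$, and use Proposition \ref{Pratio}. This gives \eqref{main}, for both the weak and the
strict inequality. For $r<1$, $\Prob_T(\tilde r_n\le r)$ then deviates from its GUE value by
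$-2\kappa\Psi(r)+O(L^{-6})$. Integrating against $-kr^{k-1}dr$ gives \eqref{moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For Haar-distributed $U\in\mathrm U(N)$, take $h=2\pi/N$ and
$Z_\pm(x)=e^{\pm i\pi x}\det(1-e^{\mp ihx}U^{\pm1})$. The ratios theorem for $\mathrm U(N)$
\cite{CFZ,CS} states that, whenever $\sigma_j\operatorname{Im}y_j<0$, the Haar average of the product
in \eqref{R} equals $\Pi_\sigma$ exactly, with $E_p=1$ and with $\Phi_0$ replaced by
\[
\Phi(z)=\log\frac z{1-e^{-z}}=\frac z2-\frac{z^2}{24}+\frac{z^4}{2880}-\cdots .
\]
The periodically extended eigenphases, divided by $h$, form a stationary process $\cX$ of unit
density with $N$ points per period. All the arguments above apply to it. Now $\log G$ consists only
of its quadratic part, which is even in $1/N$. In \eqref{quad} we have $\Phi''(0)=-1/12$ and
$\Phi^{(4)}(0)=1/120$. So $\Lambda$, $\Theta$ and $\Theta'$ are replaced by $1/12$, $-1/120$ and $0$.
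\end{proof}

We close with four comparisons.

First, consider a single spacing, and put $g(s)=s^2P_1(s)$. Then $\cD_2P_1=-\Lambda g''$ and
$\cD_3P_1=-Qsg'''$, while the $N^{-2}$ coefficient for the CUE is $p_1=-g''/12$. Under Hypothesis R,
Theorem \ref{T1} therefore gives, uniformly over intervals $I\subset[0,\infty)$,
\[
\Prob_T(s_n\in I)=\int_I\Bigl(P_1(s)+\frac{p_1(\alpha s)}{N_{\rm eff}^2}\Bigr)ds+O(L^{-4}),\qquad
N_{\rm eff}=\frac L{\sqrt{12\Lambda}},\quad\alpha=1+\frac Q{\Lambda L}.
\]
This is the integrated form of the conjecture in Eq.\,(24) of Ref.\,\cite{BBLM}. The correspondence
does not extend to the gap ratio, since $\kappa$ is positive for the zeroes at large height and
negative for the CUE.

Second, the effective kernel used in Ref.\,\cite[Eq.\,(41)]{N25} to explain a cubic rate produces
no cubic term itself. In our notation it is $K-2\Lambda L^{-2}\d_1^2K-4QL^{-3}\d_1^3K$, with $K$ the
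sine kernel. Determinants of $\int_{-a/2}^{b/2}e^{2\pi i\xi(x-y)}d\xi$ depend only on $a+b$.
Moving one endpoint by $z$ adds a matrix whose minors of size two or more are $O(z^4)$. Hence, for
$1\leq m\le3$, $\d_1^m\det K$ equals $2^{m-1}$ times the first variation of $\det K$ in the direction
$\d_1^mK$. The effective kernel thus reproduces exactly $\cG_2$ and $\cG_3$, and by Proposition
\ref{Pratio} neither affects the gap ratio.

Third, integration over $[0,s]^n$ turns $\cL_j$ into $s^{j+1}d/ds$. By Lemma \ref{LV}, the
$N^{-2j}$ coefficient of the generating function of the CUE gap probabilities is therefore a
differential operator of order at most $2j$, with polynomial coefficients, applied to its limit.
This holds unconditionally for every $j$; the cases $j\le3$ are in Ref.\,\cite{AB}.

Finally we make a rough numerical comparison, which is not part of the proofs. In the highest window
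of Ref.\,\cite[Table 1]{N24}, where $L\approx22.3$, the first four moments exceed their GUE values
in the proportions $1:1.08:0.99:0.87$. Replacing $P_2$ in \eqref{Psi} by the $3\times3$ surmise
\cite{ABGR} gives $m_1\approx7$ and $m_1:m_2:m_3:m_4\approx1:1.09:1.00:0.88$, with no fitted
parameter. The amplitude is not yet asymptotic at this height: \eqref{moments} gives about
$2\times10^{-3}$ for the first moment, against the observed $1.3\times10^{-3}$. Since
$\kappa\propto L^{-4}(1-7.1/L)$, its local decay exponent over that table lies between about $3.2$
and $3.5$, which may explain why a cubic law fitted the data.

\begin{thebibliography}{99}\small
\bibitem{OH} V.~Oganesyan and D.~A.~Huse, Phys.\ Rev.\ B {\bf 75}, 155111 (2007).
\bibitem{ABGR} Y.~Y.~Atas, E.~Bogomolny, O.~Giraud, and G.~Roux, Phys.\ Rev.\ Lett.\ {\bf 110}, 084101 (2013).
\bibitem{N24} S.~M.~Nishigaki, Distributions of consecutive level spacings of Gaussian unitary ensemble and their ratio: ab initio derivation, arXiv:2407.15704.
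\bibitem{N25} S.~M.~Nishigaki, Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann $\zeta$ zeros, arXiv:2507.10193.
\bibitem{Od} A.~M.~Odlyzko, Contemp.\ Math.\ {\bf 290}, 139 (2001).
\bibitem{BBLM} E.~Bogomolny, O.~Bohigas, P.~Leboeuf, and A.~G.~Monastra, J.\ Phys.\ A {\bf 39}, 10743 (2006), arXiv:math/0602270.
\bibitem{FM} P.~J.~Forrester and A.~Mays, arXiv:1506.06531.
\bibitem{BFM} F.~Bornemann, P.~J.~Forrester, and A.~Mays, arXiv:1608.04638.
\bibitem{CFZ} J.~B.~Conrey, D.~W.~Farmer, and M.~R.~Zirnbauer, Commun.\ Number Theory Phys.\ {\bf 2}, 593 (2008).
\bibitem{CS} J.~B.~Conrey and N.~C.~Snaith, Correlations of eigenvalues and Riemann zeros, arXiv:0803.2795.
\bibitem{BK} E.~Bogomolny and J.~P.~Keating, arXiv:1307.6012.
\bibitem{KM} V.~E.~Kravtsov and A.~D.~Mirlin, JETP Lett.\ {\bf 60}, 656 (1994).
\bibitem{FS} P.~J.~Forrester and B.-J.~Shen, Finite size corrections in the bulk for circular $\beta$ ensembles, arXiv:2505.09865.
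\bibitem{AB} F.~Alexander and F.~Bornemann, Tracy--Widom calculus, noncommutative algebra, and Edgeworth expansions for unitary ensembles, arXiv:2612.24577.
\bibitem{Ye} T.~Ye, The ratios conjecture for the Riemann zeta function, arXiv:2612.38276.
\bibitem{BOS} A.~Borodin, G.~Olshanski, and E.~Strahov, Adv.\ Appl.\ Math.\ {\bf 37}, 209 (2006).
\bibitem{ASvM} M.~Adler, T.~Shiota, and P.~van Moerbeke, Phys.\ Lett.\ A {\bf 208}, 67 (1995).
\bibitem{Mehta} M.~L.~Mehta, {\it Random Matrices}, 3rd ed.\ (Elsevier, Amsterdam, 2004).
\bibitem{Jo} S.~G.~G.~Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps, arXiv:2601.04869.
\bibitem{Pr} A.~Pr\'ekopa, Acta Sci.\ Math.\ (Szeged) {\bf 34}, 335 (1973).
\bibitem{Ti} E.~C.~Titchmarsh, {\it The Theory of the Riemann Zeta-Function}, 2nd ed.\ (Oxford University Press, 1986).
\end{thebibliography}

\end{document}
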